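\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Pricing Scheme}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}

\title[Smoothness of generalized nested logit demand]{Hardness of estimating the smoothness of generalized nested logit demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{dynamic pricing, discrete choice, generalized nested logit, modulus of smoothness, hardness of approximation}

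\subjclass[2010]{90C25, 91B24, 68Q17}

\begin{document}

\begin{abstract}
M\"uller, Nesterov and Shikhman derived the modulus of smoothness of the nested logit surplus function, used it to set the stepsize of a pricing scheme, and left the modulus of generalized nested logit open. We determine how well it can be estimated in polynomial time. For $n$ alternatives and smallest nest parameter $1/\kappa$, the modulus with respect to the maximum norm lies between $1$ and $\kappa$. For every fixed rational $\kappa>1$ and small $\varepsilon>0$, it is NP-hard to distinguish a modulus of at most $1+\varepsilon$ from one of at least $(1-\varepsilon)\kappa$, even if all nests have bounded size and the same parameter. If $\kappa$ grows as a fixed power of $n$ and $\mathrm{P}\neq\mathrm{NP}$, the best approximation factor is $\min\{\kappa,n^2\}$ for the maximum norm and $\min\{\kappa,n\}$ for the Euclidean norm, up to an arbitrarily small loss in the exponent. For one consumer type and one supplier, we then consider constant stepsizes which work for all utilities and production costs. The known stepsize can be enlarged by any factor below $4$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time rule guarantees a factor above $8$, even on models which tolerate a stepsize independent of $\kappa$.
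\end{abstract}

\maketitle

\section{Introduction}

An intermediary who adjusts prices in proportion to the excess demand needs to know how sharply consumers can react. Long steps make prices oscillate, and short steps waste time. For discrete choice demand, the relevant quantity is the {\it modulus of smoothness} of the consumers' surplus function, i.\,e.\ the Lipschitz constant of the choice probabilities. M\"uller, Nesterov and Shikhman \cite{pricing} showed that the nested logit surplus is $\kappa$-strongly smooth, where $1/\kappa$ is the smallest nest parameter. The stepsizes and the convergence bounds of their pricing schemes rest on this constant.

In the {\it generalized nested logit} model (GNL), an alternative may belong to several nests. Here, the estimate $2\kappa-1$ is available from \cite{prox}. It is observed in \cite[Remark 2.7]{pricing} that this estimate loses at most a factor of two for nested logit, and that the modulus of other GNL specifications is unknown. The conclusion of \cite{pricing} asks, more generally, for estimates of the modulus of a given error distribution.

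We prove that these questions have no efficient answer, unless $\mathrm{P}=\mathrm{NP}$, and we locate the limit of what can be achieved. Let $B_\infty$ and $B_2$ be the moduli with respect to the maximum and the Euclidean norm. An elementary computation gives $1\le B_\infty\le\kappa$. Our main result, Theorem \ref{thm:fixed}, says that for every fixed rational $\kappa>1$ it is {\it NP-hard to tell the two ends of this interval apart}. Thus, demand may be almost as smooth as under multinomial logit, while an efficient method certifies essentially nothing better than the worst case. Theorem \ref{thm:growing} treats nest parameters which decrease with the number $n$ of alternatives. The resulting approximation factors are as follows, where $\gamma>0$ is a fixed rational number and $\varepsilon>0$ is arbitrarily small.

\medskip
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
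\hline
modulus & regime & polynomial time & NP-hard \\
\hline
$B_\infty$ & fixed rational $\kappa>1$ & $\kappa$ & $\kappa-\varepsilon$ \\
$B_2$ & fixed rational $\kappa>2$ & $\kappa/2+8$ & $\kappa/2-\varepsilon$ \\
$B_\infty$ & $\kappa=\lceil n^\gamma\rceil$ & $\min\{\kappa,n^2\}$ & $\min\{\kappa,n^2\}^{1-\varepsilon}$ \\
$B_2$ & $\kappa=\lceil n^\gamma\rceil$ & $\min\{\kappa,n\}$ & $\min\{\kappa,n\}^{1-\varepsilon}$ \\
\hline
\end{tabular}
\end{center}
\medskip

\noindent
The algorithms apply to all GNL models. The lower bounds hold already if all nests share one parameter. In Section \ref{sec:dynamics} we transfer the results to the gradient pricing scheme of \cite{pricing}, for one consumer type and one supplier. We express through $B_2$ the threshold below which constant stepsizes work for all utilities and production costs. It is at least $4$ times the stepsize of \cite{pricing}, but no factor above $8$ can be guaranteed in polynomial time unless $\mathrm{P}=\mathrm{NP}$, even on models which are almost as smooth as multinomial logit.

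We now turn to earlier work. The closest is \cite{prox}. Besides the estimate $2\kappa-1$, it contains a bound for general error distributions in terms of the densities of pairwise error differences. These estimates also enter regret bounds in online learning \cite{melo}. Our upper bounds are modest refinements of them, and the contribution of this paper lies in the lower bounds. In particular, the pairwise bound of \cite{prox} may lose a factor of order $n^2$, and we show that no efficient method reduces this to $n^{2-\varepsilon}$ unless $\mathrm{P}=\mathrm{NP}$.

The computation of {\it Lipschitz constants} is known to be hard for other classes of functions, e.\,g.\ for ReLU networks \cite{jordan} and for solution maps of parametric quadratic programs \cite{li}. We are not aware of such a result for surplus functions. Reductions from label cover have been used for matrix norms \cite{bhattiprolu} and for ratio objectives \cite{bhaskara}. Reductions from independent set appear in \cite{jordan} and, for assortment optimization under mixed logit, in \cite{desir}. A difficulty in our setting is that any nest with two members and parameter $1/\kappa$ is itself a source of large curvature. We must keep the total curvature small at {\it all} utility vectors. For that, we combine the representation of nested logit by positive stable laws \cite{cardell,galichon} with the idea of approximating choice models by cross-nested logit \cite{fosgerau}. For growing $\kappa$ we use an isolation argument in the spirit of \cite{valiant,mulmuley}.

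We use the following notation. The components of $x\in\mathbb{R}^n$ are $x^{(i)}$, and $\mathbb{R}^n_+$ is the nonnegative orthant. We write $\langle x,y\rangle$ for the standard inner product, $\|x\|_r$ for the $\ell_r$-norm, and $x\circ y$ for the componentwise product. Inequalities, the exponential and the positive part $[x]_+$ are understood componentwise. For a probability vector $P$ and $\xi\in\mathbb{R}^n$ we set
\[
\Var_P(\xi)=\min_{a\in\mathbb{R}}\sum_{i=1}^n P^{(i)}\big(\xi^{(i)}-a\big)^2=\sum_{i<j}P^{(i)}P^{(j)}\big(\xi^{(i)}-\xi^{(j)}\big)^2 .
\]
Note that $\Var_P(\xi)\le\|\xi\|_\infty^2$. Finally, $[n]=\{1,\ldots,n\}$.

\section{Discrete choice model}

A GNL model \cite{gnl} with $n\ge2$ alternatives and $L$ nests is given by nest parameters $0<\mu_\ell\le1$ and shares $\sigma_{i\ell}\ge0$ with $\sum_\ell\sigma_{i\ell}=1$ for all $i$. The unit of utility is chosen so that the scale parameter of the choice among nests is one. The generating function is
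\[
G(z)=\sum_{\ell=1}^L g_\ell(z),\qquad g_\ell(z)=\left(\sum_{i=1}^n\big(\sigma_{i\ell}z^{(i)}\big)^{1/\mu_\ell}\right)^{\mu_\ell},\qquad z\in\mathbb{R}^n_+ .
\]
Up to an additive constant, the surplus at the deterministic utilities $v\in\mathbb{R}^n$ is
\[
E(v)=\ln G(\exp v).
\]
At $z=\exp v$, the probability of nest $\ell$, the conditional probability of alternative $i$ within this nest, and the vector of choice probabilities are
\[
Q_\ell=\frac{g_\ell(z)}{G(z)},\qquad P_\ell^{(i)}=\left(\frac{\sigma_{i\ell}z^{(i)}}{g_\ell(z)}\right)^{1/\mu_\ell},\qquad q=\sum_{\ell=1}^L Q_\ell P_\ell=\nabla E(v).
\]
Throughout, we put
\[
\kappa=\frac{1}{\min_{\ell}\mu_\ell}.
\]
If $\mu_\ell=1/\kappa$ for all $\ell$, we obtain the cross-nested logit model of \cite{vovsha}, and speak of a {\it $\kappa$-CNL model}.

\begin{definition}[Moduli of smoothness]
We denote by $B_\infty$ and $B_2$ the smallest constants such that for all $v,\bar v\in\mathbb{R}^n$
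\[
\|\nabla E(v)-\nabla E(\bar v)\|_1\le B_\infty\|v-\bar v\|_\infty,\quad
\|\nabla E(v)-\nabla E(\bar v)\|_2\le B_2\|v-\bar v\|_2 .
\]
\end{definition}

The modulus asked for in \cite[Remark 2.7]{pricing} is $B_\infty$, whereas $B_2$ governs the price adjustment. In our constructions we only ensure that $\sum_\ell\sigma_{i\ell}>0$ for all $i$. Dividing the shares of each alternative by their sum translates the argument of $E$, and hence changes neither modulus.

The curvature which arises within the nests is measured by
\begin{equation}\label{eq:T}
T_G(z,\xi)=\sum_{\ell=1}^L\left(\frac1{\mu_\ell}-1\right)g_\ell(z)\Var_{P_\ell}(\xi)
=\frac{d^2}{dt^2}\,G(z+t\,z\circ\xi)\Big|_{t=0},
\end{equation}
where $z>0$. The second equality follows by differentiating
\[
g_\ell(z+t\,z\circ\xi)=g_\ell(z)\Big(\sum_i P_\ell^{(i)}\big(1+t\xi^{(i)}\big)^{1/\mu_\ell}\Big)^{\mu_\ell}.
\]
We use this notation for any sum of nests. Note that $T_G$ is linear in $G$.

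\begin{lemma}[Hessian of $E$]\label{lem:hessian}
Let $z=\exp v$ and $H(z)=\nabla^2E(v)$. Then
\begin{equation}\label{eq:hessian}
\langle H(z)\xi,\xi\rangle=\Var_q(\xi)+\frac{T_G(z,\xi)}{G(z)}=\sum_{i<j}w_{ij}(z)\big(\xi^{(i)}-\xi^{(j)}\big)^2,
\end{equation}
where
\begin{equation}\label{eq:w}
w_{ij}(z)=q^{(i)}q^{(j)}+\sum_{\ell=1}^L\left(\frac1{\mu_\ell}-1\right)Q_\ell P_\ell^{(i)}P_\ell^{(j)} .
\end{equation}
Moreover, $\langle H(z)\xi,\xi\rangle\le\kappa\Var_q(\xi)$.
\end{lemma}

\begin{proof}
Along the line $v+t\xi$, the first two derivatives of $\ln g_\ell$ are $m_\ell=\langle P_\ell,\xi\rangle$ and $\Var_{P_\ell}(\xi)/\mu_\ell$. Hence,
\[
\langle H(z)\xi,\xi\rangle=\Var_Q(m)+\sum_\ell\frac{Q_\ell}{\mu_\ell}\Var_{P_\ell}(\xi).
\]
By the law of total variance, $\Var_q(\xi)=\Var_Q(m)+\sum_\ell Q_\ell\Var_{P_\ell}(\xi)$. All assertions follow by comparing these two formulas.
\end{proof}

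The functions $w_{ij}$ and $H$ extend continuously to $\mathbb{R}^n_+\setminus\{0\}$ if we omit the nests with $g_\ell(z)=0$. They are invariant under scaling of $z$. Since $H(z)$ is positive semidefinite, we have
\[
B_\infty=\max_{z}\max_{\|\xi\|_\infty\le1}\langle H(z)\xi,\xi\rangle,\qquad
B_2=\max_{z}\max_{\|\xi\|_2\le1}\langle H(z)\xi,\xi\rangle,
\]
where $z$ ranges over $\mathbb{R}^n_+\setminus\{0\}$. The diagonal entries of $H(z)$ are $d_i(z)=\sum_{j\ne i}w_{ij}(z)$. They satisfy
\begin{equation}\label{eq:lower}
4d_i(z)\le B_\infty,\qquad \sum_{i=1}^n d_i(z)\le B_\infty,\qquad d_i(z)\le B_2 .
\end{equation}
To see this, take for $\xi$ the sign vector which is positive only at $i$, a uniformly random sign vector, and the $i$-th coordinate vector, respectively. Gershgorin's theorem gives $B_2\le2\max_{i,z}d_i(z)$. Together with \eqref{eq:lower} and \eqref{eq:hessian}, this yields
\begin{equation}\label{eq:upper}
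2B_2\le B_\infty\le1+\sup_{z>0,\ \|\xi\|_\infty\le1}\frac{T_G(z,\xi)}{G(z)} .
\end{equation}

Next, we collect what can be learned from $\kappa$ and from pairs of alternatives. Let
\[
\omega=\max_{i\ne j}\max_z w_{ij}(z).
\]
The bound $B_\infty\le n^2\omega$ below is a version of \cite[Theorem 2]{prox}.

\begin{proposition}[Elementary estimates]\label{prop:estimates}
Every GNL model satisfies
\[
1\le4\omega\le B_\infty\le\min\{\kappa,n^2\omega\},\qquad
\frac12\le2\omega\le B_2\le\min\Big\{\frac\kappa2,\ n\omega,\ \frac\kappa4+8\omega\Big\}.
\]
For rational data, a rational number $\hat\omega\in[\omega,2\omega]$ can be computed in time polynomial in $\kappa$ and the input size.
\end{proposition}

\begin{proof}
By continuity, for any $i\ne j$ some $z$ supported on $\{i,j\}$ has $q^{(i)}=q^{(j)}=1/2$. Hence, $\max_zw_{ij}(z)\ge1/4$. We obtain $4\omega\le B_\infty$ from \eqref{eq:lower}, and $2\omega\le B_2$ by inserting the difference of two coordinate vectors into \eqref{eq:hessian}. Lemma \ref{lem:hessian} and \eqref{eq:upper} give $2B_2\le B_\infty\le\kappa$. The bounds $n\omega$ and $n^2\omega$ follow from
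\[
\sum_{i<j}\big(\xi^{(i)}-\xi^{(j)}\big)^2\le n\|\xi\|_2^2\le n^2\|\xi\|_\infty^2 .
\]

If $\kappa\le32\omega$, the bound $\kappa/4+8\omega$ follows from $B_2\le\kappa/2$. Otherwise, put $y^{(i)}=d_i+4\omega$ and apply Gershgorin's theorem to $\diag(y)^{-1}H\diag(y)$. Since $\sum_jd_j\le\kappa$, the largest eigenvalue of $H$ is, for some $i$, at most
\[
d_i+\frac{\sum_{j\ne i}w_{ij}(d_j+4\omega)}{d_i+4\omega}\le d_i+\frac{\omega\kappa+4\omega d_i}{d_i+4\omega}
=d_i+4\omega+\frac{\omega(\kappa-16\omega)}{d_i+4\omega}.
\]
The last expression is convex in $d_i\in[0,\kappa/4]$, and at most $\kappa/4+8\omega$ at both endpoints.

It remains to approximate $\omega$. With $k=1/\mu_\ell\in[1,\kappa]$ we have
\[
Q_\ell P_\ell^{(i)}=\frac{(\sigma_{i\ell}z^{(i)})^{k}}{g_\ell^{\,k-1}G},\qquad
Q_\ell P_\ell^{(i)}P_\ell^{(j)}=\frac{(\sigma_{i\ell}z^{(i)}\sigma_{j\ell}z^{(j)})^{k}}{g_\ell^{\,2k-1}G}.
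\]
Thus, $w_{ij}$ does not decrease if all components of $z$ outside $\{i,j\}$ are set to zero, and we may take $z^{(i)}=\exp t$, $z^{(j)}=1$. Unless they vanish identically, the terms $Q_\ell P_\ell^{(i)}$, $Q_\ell P_\ell^{(j)}$ and $Q_\ell P_\ell^{(i)}P_\ell^{(j)}$ have the logarithmic derivatives
\[
k-(k-1)P_\ell^{(i)}-q^{(i)},\qquad -(k-1)P_\ell^{(i)}-q^{(i)},\qquad k-(2k-1)P_\ell^{(i)}-q^{(i)}.
\]
These lie in $[0,\kappa]$, $[-\kappa,0]$ and $[-\kappa,\kappa]$, respectively. By \eqref{eq:w}, $\ln w_{ij}$ is therefore $\kappa$-Lipschitz in $t$. For normalized shares we also have $q^{(i)}\le z^{(i)}/G\le z^{(i)}/z^{(j)}$, and symmetrically for $q^{(j)}$. Hence,
\[
w_{ij}=d_i\le\kappa q^{(i)}q^{(j)}\le\kappa\exp(-|t|),
\]
and the maximum is attained with $|t|\le\ln(4\kappa)$. A grid of mesh $1/\kappa$ on this interval loses at most the factor $\exp(1/2)<1.65$. We evaluate all $w_{ij}$ on the grid with absolute error at most $0.01$, add $0.01$ to the largest value, and multiply by $1.65$. Since $\omega\ge1/4$, the result lies in $[\omega,2\omega]$.
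\end{proof}

The following lemma is our basic building block. It shows that overlapping nests with parameter $1/\kappa$ can imitate a single nest whose parameter $1/r$ is close to one.

\begin{lemma}[Smooth mixtures of nests]\label{lem:mixture}
Let $1<r<\kappa$, $k\in\mathbb{N}$ and $c>0$. There are finitely many positive rational vectors $\sigma_\ell\in\mathbb{R}^k$ such that $\psi(z)=\sum_\ell\|\sigma_\ell\circ z\|_\kappa$ satisfies
\begin{align*}
c\|z\|_r\le\psi(z)&\le2c\|z\|_r &&\text{for all } z\in\mathbb{R}^k_+,\\
T_\psi(z,\xi)&\le4(r-1)\psi(z) &&\text{for all } z>0,\ \|\xi\|_\infty\le1 .
\end{align*}
\end{lemma}

\begin{proof}
Let $Z_1,\ldots,Z_k$ be independent positive stable random variables with $\mathbb{E}\exp(-\lambda Z_i)=\exp(-\lambda^{r/\kappa})$ for $\lambda\ge0$. Their moments of positive order less than $r/\kappa$ are finite \cite{feller}, in particular that of order $1/\kappa$. Put $X^{(i)}=bZ_i^{1/\kappa}$, where $b>0$ is chosen so that $\mathbb{E}X^{(i)}=2c$. Comparing Laplace transforms, we see that $\sum_i(z^{(i)})^\kappa Z_i$ is distributed as $\|z\|_r^\kappa Z_1$. Hence, the random nest $g_X(z)=\|X\circ z\|_\kappa$ satisfies
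\[
\mathbb{E}\,g_X(z)=2c\|z\|_r .
\]
Let $z>0$ and $\|\xi\|_\infty\le1$. For $|t|\le1/2$, the first two derivatives of $g_X(z+t\,z\circ\xi)$ are bounded by a constant multiple of the integrable variable $g_X(z)$. We may thus differentiate twice under the expectation. Applying \eqref{eq:T} to both sides gives
\begin{equation}\label{eq:stable}
\mathbb{E}\,T_{g_X}(z,\xi)\le2c(r-1)\|z\|_r .
\end{equation}

Now we discretize. Choose $\theta\in[2/3,1)$ with $\theta^{-\kappa}\le2$, and a compact cube $\Omega\subset(0,\infty)^k$ with $\mathbb{E}\big(\|X\|_\kappa\mathbf{1}_{X\notin\Omega}\big)\le c/2$. Partition $\Omega$ into finitely many boxes $\Omega_\ell$, so small that each set
\[
\{x \mid \theta y\le x\le y\text{ for all }y\in\Omega_\ell\}
\]
has interior points. For each box of positive probability, choose $x_\ell$ in this set such that $\sigma_\ell=\mathbb{P}(X\in\Omega_\ell)\,x_\ell$ is rational. Then $\psi(z)\le\mathbb{E}g_X(z)=2c\|z\|_r$. Since $g_X(z)\le\|X\|_\kappa\|z\|_r$, we also get
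\[
\psi(z)\ge\theta\,(2c-c/2)\,\|z\|_r\ge c\|z\|_r .
\]
If $X\in\Omega_\ell$ is replaced by $x_\ell$, the value of the nest does not increase, and each conditional probability grows at most by the factor $\theta^{-\kappa}\le2$. So the variance of $\xi$ at most doubles, and $T_{g_{x_\ell}}\le2T_{g_X}$. By \eqref{eq:stable}, we conclude that $T_\psi(z,\xi)\le4c(r-1)\|z\|_r\le4(r-1)\psi(z)$.
\end{proof}

\begin{remark}[Overlapping nests]
For $k=n$, the function $G=\psi$ defines a $\kappa$-CNL model in which every nest contains every alternative. By \eqref{eq:upper}, its modulus is $B_\infty\le1+4(r-1)$, which can be arbitrarily close to one. Each of its nests alone would have modulus $\kappa$. So the nest parameters and the nest memberships do not even roughly determine the modulus. \qed
\end{remark}

\section{Estimation Problem}

\subsection{Efficient estimates}

The input of the estimation problem is a GNL model, given by the list of its rational shares and nest parameters.

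\begin{definition}[Approximation factor]
An algorithm approximates a modulus $B$ within the factor $\varrho\ge1$ if it returns a rational number $\hat B$ with $B\le\hat B\le\varrho B$.
\end{definition}

\begin{corollary}[Achievable factors]\label{cor:achievable}
In time polynomial in $\kappa$ and the input size, $B_\infty$ can be approximated within $\min\{\kappa,n^2/2\}$, and $B_2$ within $\min\{\kappa,\,n,\,\kappa/2+8\}$.
\end{corollary}

\begin{proof}
Replace $\omega$ by $\hat\omega$ in the upper bounds of Proposition \ref{prop:estimates}, and use $B_\infty\ge\max\{1,2\hat\omega\}$ and $B_2\ge\max\{1/2,\hat\omega\}$.
\end{proof}

\subsection{Fixed nest parameter}

An instance of {\it label cover} consists of a bipartite graph with edge set $\mathcal{E}\subset U_1\times U_2$, and of maps $\pi_e:[R]\to[R]$, $e\in\mathcal{E}$. A labeling $\lambda:U_1\cup U_2\to[R]$ satisfies the edge $e=(u_1,u_2)$ if $\pi_e(\lambda(u_1))=\lambda(u_2)$. The value of the instance is the largest fraction of edges satisfied by a labeling. We use the following standard consequence of the PCP theorem and parallel repetition.

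\begin{theorem}[Label cover, \cite{almss,raz}, see also \cite{feige}]\label{thm:lc}
For every $\delta>0$ there are integers $R$ and $\bar D$ such that, among instances with $R$ labels and all degrees in $[\bar D]$, it is NP-hard to distinguish value one from value less than $\delta$.
\end{theorem}

Our main result reads as follows.

\begin{theorem}[Hardness for fixed $\kappa$]\label{thm:fixed}
Fix rational numbers $\kappa>1$ and $\varepsilon>0$ with $1+\varepsilon<(1-\varepsilon)\kappa$. Among $\kappa$-CNL models, it is NP-hard to distinguish the cases
\begin{itemize}
\item[(a)] $B_\infty\ge(1-\varepsilon)\kappa$ and $B_2\ge(1-\varepsilon)\kappa/4$,
\item[(b)] $B_\infty\le1+\varepsilon$ and $B_2\le(1+\varepsilon)/2$.
\end{itemize}
This holds even if the size of the nests is bounded by a constant depending on $\kappa$ and $\varepsilon$. In particular, it is NP-hard to approximate $B_\infty$ within any fixed factor below $\kappa$ and, if $\kappa>2$, to approximate $B_2$ within any fixed factor below $\kappa/2$.
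\end{theorem}

\begin{proof}
{\it Constants.} Choose $r\in(1,\kappa)$ with $r-1\le\varepsilon/8$, and set
\[
\eta=\frac\varepsilon6,\qquad C=\frac{8\kappa}{\eta\varepsilon},\qquad c=\frac12\,C^{-r/(\kappa-r)} .
\]
Then choose an integer $t\ge2$ and a number $\tau\in(0,1)$ with
\begin{equation}\label{eq:constants}
t^{1-1/r}\ge\frac{2C}{c},\qquad \tau^{1-1/r}\,\frac Cc\le\frac1{4t}.
\end{equation}
We apply Theorem \ref{thm:lc} with $\delta=\tau^2/(4t)$. By taking disjoint copies, we may assume that the instance has $m\ge t$ edges. We write $\avg_e$ for the average over all edges, and $D(u)$ for the degree of a vertex $u$. For $e=(u_1,u_2)$, let $\pi_{e,u_1}$ be the identity and $\pi_{e,u_2}=\pi_e$.

\smallskip
{\it Construction.} The alternatives are $0$ and the pairs $(e,a)\in\mathcal{E}\times[R]$. We collect the components $z^{(e,a)}$, $a\in[R]$, in a vector $z_e$, and put $y_e=\|z_e\|_\kappa$. The first part of the model has one nest for each edge:
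\[
\Phi(z)=\avg_e\left(\big(z^{(0)}\big)^\kappa+y_e^\kappa\right)^{1/\kappa}.
\]
For a set $I$ of alternatives and an integer $D\ge1$, let $\psi_{I,D}$ be the function from Lemma \ref{lem:mixture} in the variables $z^{(i)}$, $i\in I$, with the constant $D^{-1/r}$. For empty $I$, let it be zero. Thus,
\begin{equation}\label{eq:psi}
\Big(\frac1D\sum_{i\in I}\big(z^{(i)}\big)^r\Big)^{1/r}\le\psi_{I,D}(z)\le2\Big(\frac1D\sum_{i\in I}\big(z^{(i)}\big)^r\Big)^{1/r}.
\end{equation}
For a vertex $u$ and a label $b$, let $I(u,b)=\{(e,a)\mid u\in e,\ \pi_{e,u}(a)=b\}$. The second part of the model is
\[
\Psi(z)=\sum_{u,b}\frac{D(u)}m\,\psi_{I(u,b),D(u)}(z)+\binom mt^{-1}\sum_{S\subset\mathcal{E},\,|S|=t}\psi_{S\times[R],\,t}(z).
\]
Its first sum will penalize the use of many labels at one vertex, and its second sum the use of only few edges. We set
\[
G=\Phi+\eta\Psi .
\]
Absorbing the coefficients into the shares, we obtain a $\kappa$-CNL model with rational data and nests of bounded size. Lemma \ref{lem:mixture} is needed only for finitely many parameter choices, which do not depend on the instance. Hence, the construction takes polynomial time.

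\smallskip
{\it Value one implies} (a). Let $\lambda$ satisfy all edges. Put $z^{(0)}=1$ and $z^{(e,\lambda(u_1))}=1$ for every edge $e=(u_1,u_2)$, and let all other components vanish. Then $I(u,b)$ contains $D(u)$ ones if $b=\lambda(u)$, and none otherwise. Each set $S\times[R]$ contains $t$ ones. Since $\sum_uD(u)=2m$, we get $\Psi(z)\le6$ from \eqref{eq:psi}, whereas $\Phi(z)\ge1$. The nests of $\Phi$ therefore have total probability $Q\ge1/(1+6\eta)\ge1-\varepsilon$. Alternative $0$ has conditional probability $1/2$ in each of them and belongs to no other nest. So $q^{(0)}=Q/2\le1/2$, and
\[
d_0(z)=q^{(0)}\big(1-q^{(0)}\big)+(\kappa-1)\frac Q4\ge\frac{\kappa Q}4\ge\frac{(1-\varepsilon)\kappa}4 .
\]
Now (a) follows from \eqref{eq:lower}.

\smallskip
{\it Value less than $\delta$ implies} (b). The key claim is that
\begin{equation}\label{eq:claim}
\Psi(z)\ge C\avg_e y_e\qquad\text{for all }z\ge0 .
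\end{equation}
Suppose that it fails. By homogeneity, there is $z\ge0$ with $\avg_ey_e=1$ and $\Psi(z)<C$. We derive a good labeling from $z$.

For a uniformly random set $S$ of $t$ edges, \eqref{eq:psi} and the power mean inequality give
\begin{equation}\label{eq:sample}
C>\mathbb{E}\Big(\frac1t\sum_{e\in S}\|z_e\|_r^r\Big)^{1/r}\ge\avg_e\|z_e\|_r .
\end{equation}
Let $M_e=\|z_e\|_\infty$. Since $y_e\le M_e^{1-r/\kappa}\|z_e\|_r^{r/\kappa}$, H\"older's inequality yields
\[
1\le(\avg_eM_e)^{1-r/\kappa}\,C^{r/\kappa},
\]
i.\,e.\ $\avg_eM_e\ge2c$. For $F=\{e\mid M_e\ge c\}$ it follows that $\sum_{e\in F}M_e\ge cm$.

We show that $|F|\ge m/(2t)$. Otherwise, every $e\in F$ satisfies
\[
\mathbb{P}\big(S\cap F=\{e\}\big)\ge\frac tm\left(1-(t-1)\frac{|F|-1}{m-1}\right)\ge\frac t{2m}.
\]
These events are disjoint. Hence, \eqref{eq:sample} gives
\[
C>\sum_{e\in F}\frac t{2m}\,t^{-1/r}M_e\ge\frac c2\,t^{1-1/r},
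\]
which contradicts \eqref{eq:constants}.

For each $e\in F$ choose a label $a_e$ with $z^{(e,a_e)}\ge c$, and put
\[
f(u,b)=\frac{|\{e\in F\mid u\in e,\ \pi_{e,u}(a_e)=b\}|}{D(u)} .
\]
By \eqref{eq:psi}, we have $\psi_{I(u,b),D(u)}(z)\ge cf(u,b)^{1/r}$. Call $e\in F$ rare if $f(u,\pi_{e,u}(a_e))<\tau$ for one of its endpoints $u$. The number of rare edges is at most
\[
\sum_{u,b:\,f(u,b)<\tau}D(u)f(u,b)\le\tau^{1-1/r}\sum_{u,b}D(u)f(u,b)^{1/r}\le\tau^{1-1/r}\,\frac{Cm}c\le\frac m{4t}.
\]
So at least $m/(4t)$ edges of $F$ are not rare. As $\sum_bf(u,b)\le1$, we can label the vertices independently such that $u$ receives $b$ with probability at least $f(u,b)$. An edge of $F$ which is not rare is then satisfied with probability at least $\tau^2$. Thus, the value is at least $\tau^2/(4t)=\delta$. This contradiction proves \eqref{eq:claim}.

Finally, let $z>0$ and $\|\xi\|_\infty\le1$. Write $g_e=((z^{(0)})^\kappa+y_e^\kappa)^{1/\kappa}$. In the nest of $\Phi$ which belongs to $e$, the alternatives other than $0$ have total conditional probability $(y_e/g_e)^\kappa\le y_e/g_e$. The variance of $\xi$ in this nest is therefore at most $4y_e/g_e$. By \eqref{eq:claim},
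\[
T_\Phi(z,\xi)\le4\kappa\avg_ey_e\le\frac{4\kappa}C\,\Psi(z).
\]
Lemma \ref{lem:mixture} gives $T_\Psi(z,\xi)\le4(r-1)\Psi(z)$. Since $G\ge\eta\Psi$, we arrive at
\[
\frac{T_G(z,\xi)}{G(z)}\le\frac{4\kappa}{\eta C}+4(r-1)\le\varepsilon ,
\]
and (b) follows from \eqref{eq:upper}. The last assertion of the theorem is obtained by taking $\varepsilon$ small.
\end{proof}

\subsection{Small nest parameters}

The size of the previous construction grows quickly with $\kappa$. To match Corollary \ref{cor:achievable} when $\kappa$ is a power of $n$, we need a substitute for Lemma \ref{lem:mixture} of polynomial size. It is provided by the next lemma, whose proof is given in the Appendix.

\begin{lemma}[Isolation of the maximum]\label{lem:isolation}
Let $n\ge2$, $J=\lceil\log_2n\rceil$, and let $D\ge1$ be a power of two. In time polynomial in $n$ and $D$, one can construct a list of vectors in $\{0,\ldots,D(J+1)-1\}^n$ such that a uniformly random entry $X$ of the list has the following property. For every $I\subset[n]$ with $|I|\ge2$ and all real numbers $b_i$, $i\in I$, the two largest of the numbers $b_i+X^{(i)}$, $i\in I$, differ by less than one with probability at most $324(J+1)/D$.
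\end{lemma}

With this list, we encode independent sets of a graph in the modulus.

\begin{lemma}[Modulus and independent sets]\label{lem:graph}
Consider a graph on $[n]$, $n\ge3$, and a nonempty family $\mathcal{F}$ of pairs of nonadjacent vertices. Let $\nu$ be the largest number of pairs from $\mathcal{F}$ contained in one independent set. Let $J=\lceil\log_2n\rceil$, and let $\kappa$ be an integer with $\kappa\ge2(J+1)\ln(n\kappa)$. In time polynomial in $n$ and $\kappa$, one can construct a $\kappa$-CNL model with $n$ alternatives such that
\[
\frac1{C_0}\cdot\frac{\kappa\nu}{|\mathcal{F}|}\le B_\infty\le C_0\left(\frac{\kappa\nu}{|\mathcal{F}|}+\ln^3(n\kappa)\right),
\]
where $C_0$ is an absolute constant. If all pairs in $\mathcal{F}$ have a common vertex, the same bounds hold for $B_2$.
\end{lemma}

\begin{proof}
Let $D$ be the largest power of two with $D(J+1)\le\kappa/(2\ln(n\kappa))$, and put $\rho=1+1/(D(J+1))$. For the vectors $X$ from Lemma \ref{lem:isolation} we have
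\[
1\le\rho^{X^{(k)}}\le3,\qquad \rho\le2,\qquad \rho^\kappa\ge n\kappa,\qquad 2^\kappa\ge n ,
\]
where the third inequality uses $\ln(1+x)\ge x/2$ on $[0,1]$. For each pair $\{i,j\}\in\mathcal{F}$, $i<j$, and each entry $X$ of the list, we create a nest $\ell$ with the shares
\[
\sigma_{k\ell}=\begin{cases}
6\,\rho^{X^{(i)}}&\text{if }k\in\{i,j\},\\
1000\,\rho^{X^{(k)}}&\text{if $k$ is adjacent to $i$ or $j$},\\
\rho^{X^{(k)}}&\text{otherwise}.
\end{cases}
\]
The number $L$ of nests and the encoding length of the shares are polynomial in $n$ and $\kappa$. If $z\ge0$ and $\|z\|_\infty=1$, then $1\le g_\ell(z)\le3000\,n^{1/\kappa}\le6000$ for all $\ell$. Hence,
\begin{equation}\label{eq:flat}
\frac1{6000L}\le Q_\ell\le\frac{6000}L .
\end{equation}

For the lower bound, let $z$ be the indicator vector of an independent set $S$ containing $\nu$ pairs from $\mathcal{F}$. Let $\{i,j\}$ be such a pair. In each of its $L/|\mathcal{F}|$ nests, the shares of the other members of $S$ are at most half the common share of $i$ and $j$. As $n2^{-\kappa}\le1$, we get $P_\ell^{(i)}=P_\ell^{(j)}\ge1/3$. By \eqref{eq:w} and \eqref{eq:flat},
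\[
w_{ij}(z)\ge\frac{\kappa-1}{54000\,|\mathcal{F}|}.
\]
The lower bound for $B_\infty$ follows from the second inequality in \eqref{eq:lower}. If the pairs have a common vertex, the third inequality gives the lower bound for $B_2$.

For the upper bound, fix $z>0$ with $\|z\|_\infty=1$, and $\xi$ with $\|\xi\|_\infty\le1$. Call a nest $\ell$ {\it clear} if one of the products $\sigma_{k\ell}z^{(k)}$ is at least $\rho$ times each of the others. The other alternatives then have total conditional probability at most $n\rho^{-\kappa}\le1/\kappa$, so that $\Var_{P_\ell}(\xi)\le4/\kappa$.

Consider the nests of a fixed pair $\{i,j\}$, and discard the smaller of the two products which belong to $i$ and $j$. The remaining $n-1$ products have the form $\rho^{b_k+X^{(k)}}$, $k\ne j$, where $b_k$ does not depend on $X$. By Lemma \ref{lem:isolation}, the largest of them is at least $\rho$ times each of the others, except in a fraction of at most $324(J+1)/D$ of these nests. Suppose that a nonexceptional nest is not clear. Then its largest product belongs to $i$ or $j$, and $z^{(i)}$, $z^{(j)}$ differ by a factor less than $\rho$. If this happens in some nest of the pair, we call the pair {\it active}.

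Let $\{i,j\}$ be active and $M=\max\{z^{(i)},z^{(j)}\}$. In the nest just described, $\sigma_{k\ell}z^{(k)}\le18M$ for all $k$. Since all shares are at least one and $\|z\|_\infty=1$, we get $M\ge1/18$, and so
\[
z^{(i)},z^{(j)}\ge\frac1{36}.
\]
On the other hand, every neighbor $k$ of $i$ or $j$ satisfies $z^{(k)}\le18/1000<1/36$. Hence, the union of all active pairs is an independent set, and at most $\nu$ pairs are active. The fraction of nests which are not clear is thus at most $\nu/|\mathcal{F}|+324(J+1)/D$. By \eqref{eq:flat},
\[
\frac{T_G(z,\xi)}{G(z)}\le\kappa\sum_\ell Q_\ell\Var_{P_\ell}(\xi)\le4+6000\,\kappa\left(\frac\nu{|\mathcal{F}|}+\frac{324(J+1)}D\right).
\]
The choice of $D$ gives $\kappa(J+1)/D\le4(J+1)^2\ln(n\kappa)$. Both upper bounds now follow from \eqref{eq:upper}.
\end{proof}

\begin{theorem}[Hardness for growing $\kappa$]\label{thm:growing}
Fix a rational $\gamma>0$ and $\varepsilon\in(0,1)$. Among $\kappa$-CNL models with $n$ alternatives and $\kappa=\lceil n^\gamma\rceil$, it is NP-hard to approximate $B_\infty$ within $\min\{\kappa,n^2\}^{1-\varepsilon}$, and NP-hard to approximate $B_2$ within $\min\{\kappa,n\}^{1-\varepsilon}$.
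\end{theorem}

\begin{proof}
Let $\alpha$ be the independence number of a graph with $s$ vertices. For every fixed $\theta\in(0,1/2)$, it is NP-hard to distinguish $\alpha\ge s^{1-\theta}$ from $\alpha\le s^\theta$ \cite{hastad,zuckerman}. We take $\theta=\varepsilon/3$, and may assume that $s$ is large and the graph is not complete. In both reductions, we add isolated vertices until there are $n$ vertices, and apply Lemma \ref{lem:graph} with $\kappa=\lceil n^\gamma\rceil$. Its assumption on $\kappa$ holds for large $s$.

For $B_\infty$, let $n=\lceil s^{\max\{1,2/\gamma\}}\rceil$, and let $\mathcal{F}$ consist of all nonadjacent pairs of original vertices. Then $\nu=\binom\alpha2$, $|\mathcal{F}|\le s^2\le\kappa$, and $\min\{\kappa,n^2\}=\mathcal{O}(s^2)$. By Lemma \ref{lem:graph}, the number $B_\infty|\mathcal{F}|/\kappa$ is $\Omega(s^{2-2\theta})$ in the first case and $\mathcal{O}(s^{2\theta})$ in the second. Since $2-4\theta>2-2\varepsilon$, an approximation within $\min\{\kappa,n^2\}^{1-\varepsilon}$ distinguishes the cases.

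For $B_2$, let $n=\lceil(s+1)^{\max\{1,1/\gamma\}}\rceil$, and let $\mathcal{F}$ consist of the $s$ pairs formed by one fixed new vertex and an original vertex. Then $\nu=\alpha$, $|\mathcal{F}|=s\le\kappa$, and $\min\{\kappa,n\}=\mathcal{O}(s)$. The number $B_2|\mathcal{F}|/\kappa$ is $\Omega(s^{1-\theta})$ in the first case and $\mathcal{O}(s^\theta)$ in the second. It remains to note that $1-2\theta>1-\varepsilon$.
\end{proof}

\section{Dynamics}\label{sec:dynamics}

We apply Theorem \ref{thm:fixed} to the market of \cite{pricing} with one consumer type and one supplier. There are $\mathcal{N}\ge1$ consumers with GNL errors and observable utilities $a\in\mathbb{R}^n$. At prices $p$, each has the expected demand $x(p)=\nabla E(a-p)$. The supply $y(p)$ attains the maximum in
\[
\pi(p)=\max_{y\in\mathcal{Y}}\ \langle p,y\rangle-\hat c(y)-\Gamma\|y-\hat y\|_2^2 .
\]
Here, $\mathcal{Y}\subset\mathbb{R}^n$ is nonempty, closed and convex, the production cost $\hat c:\mathbb{R}^n\to\mathbb{R}$ is convex, $\hat y$ is the natural supply level, and $\Gamma>0$. The equilibrium prices are the minimizers over $\mathbb{R}^n_+$ of the total expected revenue
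\[
TER(p)=\pi(p)+\mathcal{N}E(a-p).
\]
The following rule is \cite[Pricing Scheme 4.2]{pricing}, with the stepsize left free.

\begin{tcolorbox}
\begin{algo}\label{algo:pricing}
Given $p_0\in\mathbb{R}^n_+$ and a stepsize $h>0$, set
\[
p_{t+1}=\big[p_t-h\,\big(y(p_t)-\mathcal{N}x(p_t)\big)\big]_+,\qquad t=0,1,2,\ldots
\]
\end{algo}
\end{tcolorbox}

\noindent
For nested logit, the stepsizes admitted in \cite{pricing} are those up to
\[
h_0=\frac1{\mathcal{N}\kappa+1/\Gamma}.
\]
This bound requires no knowledge of $a$, $\mathcal{Y}$, $\hat c$ or $\hat y$. We ask for the best bound of this kind.

\begin{definition}[Critical stepsize]
Fix a GNL model, $\mathcal{N}$ and $\Gamma$. The critical stepsize $h^\star$ is the supremum of all $\bar h$ such that Pricing Scheme \ref{algo:pricing} converges to an equilibrium for all $h\in(0,\bar h]$, all $p_0\in\mathbb{R}^n_+$, and all $a,\mathcal{Y},\hat c,\hat y$ for which an equilibrium exists.
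\end{definition}

\begin{proposition}[Critical stepsize and modulus]\label{prop:critical}
It holds
\[
h^\star=\frac{4}{2\mathcal{N}B_2+1/\Gamma}.
\]
\end{proposition}

\begin{proof}
Put $B=\mathcal{N}B_2+1/(2\Gamma)$, so that the claimed value is $2/B$. The supplier's total cost is $2\Gamma$-strongly convex. Hence, $\nabla\pi$ is $1/(2\Gamma)$-Lipschitz, and $\nabla TER$ is $B$-Lipschitz. Pricing Scheme \ref{algo:pricing} is the projected gradient method for $TER$, which converges to a minimizer for all $h<2/B$, see e.\,g.\ \cite[Chapter 28]{bauschke}.

Conversely, note that $2/B<4\Gamma$, and let $2/B<h<4\Gamma$. We construct a market with a price cycle. Choose $v$ and a Euclidean unit vector $\xi$ with
\begin{equation}\label{eq:unstable}
\mathcal{N}\langle\nabla^2E(v)\xi,\xi\rangle+\frac1{2\Gamma}>\frac2h .
\end{equation}
For $p^\star>0$, to be chosen later, take $\mathcal{Y}=\mathbb{R}^n$, $\hat c(y)=\langle p^\star,y\rangle$, $\hat y=\mathcal{N}\nabla E(v)$ and $a=v+p^\star$. Then
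\[
f(u)=TER(p^\star+u)=\langle u,\hat y\rangle+\frac{\|u\|_2^2}{4\Gamma}+\mathcal{N}E(v-u)
\]
does not depend on $p^\star$. It is smooth and strongly convex with minimizer $0$, so $p^\star$ is the equilibrium. Consider
\[
\varphi(s)=\min_{u\in\mathbb{R}^n}\big(f(u+s)+f(u-s)\big)-\frac2h\|s\|_2^2,\qquad s\in\mathbb{R}^n .
\]
The unique minimizer $u(s)$ is smooth by the implicit function theorem. It is even with $u(0)=0$, so that $u(s)=\mathcal{O}(\|s\|_2^2)$ near zero. Thus,
\[
\varphi(\lambda\xi)=\varphi(0)+\lambda^2\left(\langle\nabla^2f(0)\xi,\xi\rangle-\frac2h\right)+o(\lambda^2),
\]
which exceeds $\varphi(0)$ for small $\lambda\ne0$ by \eqref{eq:unstable}. Inserting $u=0$ and using that $E$ is Lipschitz, we also get
\[
\varphi(s)\le\left(\frac1{2\Gamma}-\frac2h\right)\|s\|_2^2+\mathcal{O}(1+\|s\|_2).
\]
As $h<4\Gamma$, the function $\varphi$ attains its maximum at some $s\ne0$. With $u=u(s)$, the optimality conditions for $u$ and $s$ read
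\[
\nabla f(u+s)+\nabla f(u-s)=0,\qquad \nabla f(u+s)-\nabla f(u-s)=\frac4h\,s .
\]
Hence, $h\nabla f(u\pm s)=\pm2s$. Choose $p^\star$ so large that $p^\star+u\pm s\ge0$. Started at one of these two price vectors, the scheme alternates between them forever.
\end{proof}

We can now say how far the stepsize $h_0$ can be improved.

\begin{theorem}[Limits for the stepsize]\label{thm:stepsize}
Fix $\mathcal{N}$ and a rational $\Gamma>0$.
\begin{itemize}
\item[(i)] Every GNL model satisfies
\[
\max\left\{4h_0,\ \frac8{\mathcal{N}(\kappa+32\hat\omega)+2/\Gamma}\right\}\le h^\star\le\frac4{\mathcal{N}+1/\Gamma}.
\]
\item[(ii)] Fix $\kappa$ and $\varepsilon$ as in Theorem \ref{thm:fixed}, and assume $\mathrm{P}\ne\mathrm{NP}$. Let a polynomial-time algorithm return a rational number $\hat h\le h^\star$ for every $\kappa$-CNL model. Then there are infinitely many such models with
\[
h^\star\ge\frac4{(1+\varepsilon)\mathcal{N}+1/\Gamma},\qquad\text{but}\qquad
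\hat h\le\frac8{(1-\varepsilon)\mathcal{N}\kappa+2/\Gamma}\le\frac{8h_0}{1-\varepsilon}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) combines Propositions \ref{prop:estimates} and \ref{prop:critical}. For (ii), put $h_1=8/((1-\varepsilon)\mathcal{N}\kappa+2/\Gamma)$. In case (a) of Theorem \ref{thm:fixed} we have $\hat h\le h^\star\le h_1$. In case (b), $h^\star$ satisfies the stated lower bound. If $\hat h>h_1$ held for all but finitely many models of case (b), then comparing $\hat h$ with $h_1$ and looking up the exceptions would distinguish the two cases in polynomial time.
\end{proof}

The models in (ii) tolerate almost the same stepsize as multinomial logit, however large $\kappa$ is. Yet the certified stepsize is only of order $1/\kappa$. These models have $B_2\le1$, and hence $\hat\omega\le1$. On them, the efficiently computable bound from (i) is at least $8/(\mathcal{N}(\kappa+32)+2/\Gamma)$, whose ratio to $h_0$ tends to $8$ as $\kappa\to\infty$. So the constant $8$ in (ii) cannot be replaced by a smaller one.

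\section{Conclusion}

Once nests overlap, the smoothness of logit demand can encode hard combinatorial problems. Unless $\mathrm{P}=\mathrm{NP}$, the smallest nest parameter and the pairwise comparisons of alternatives already give essentially the best worst-case approximation factors available in polynomial time. Hence, the imperfect behavior of consumers may stabilize a market far more than the pricing agent is able to certify.

Our results are worst-case statements about models with many nests. They concern constants fixed in advance, and do not restrict schemes which adapt the stepsize to the observed demand. For fixed $\kappa$, the best factor for $B_2$ is located only between $\kappa/2$ and $\min\{\kappa,\kappa/2+8\}$, and we prove no hardness for $B_2$ if $\kappa\le2$. It also remains open how well the modulus can be approximated for the paired combinatorial logit, where every nest has two members.

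\section*{Appendix}

We prove Lemma \ref{lem:isolation}.

\begin{proof}
Take the field with $2^k$ elements, where $k=\max\{J,\log_2D\}$, and identify its elements with strings of $k$ bits. The values of a uniformly random polynomial of degree at most five at $n$ distinct points are uniform and $6$-wise independent. We use two independent polynomials of this kind. Let $Y_i$ be the number of leading zeros among the first $J$ bits of the $i$-th value of the first polynomial. Let $V_i\in\{0,\ldots,D-1\}$ be given by the first $\log_2D$ bits of the $i$-th value of the second. Then $\mathbb{P}(Y_i\ge j)=2^{-j}$ for $j=0,\ldots,J$. We put
\[
X^{(i)}=DY_i+V_i .
\]
The list has one entry for each of the $2^{12k}$ pairs of polynomials.

From now on, all indices belong to $I$. We may assume that $\max_ib_i=0$. Put $s_i=b_i/D+Y_i$ and $s^\star=\max_is_i\in[0,J]$. Call $i$ a {\it contender} if $s_i>s^\star-1$. If $b_i+X^{(i)}$ is less than one below the maximum of these numbers, then
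\[
Ds_i+D-1\ge b_i+X^{(i)}>Ds^\star-1,
\]
so $i$ is a contender. The contenders are determined by $Y$. Given $Y$, two fixed numbers $b_i+X^{(i)}$ and $b_j+X^{(j)}$ differ by less than one with probability at most $2/D$. It is therefore enough to show that the expected number of pairs of contenders is at most $162(J+1)$.

Fix $t\in\{0,\ldots,J\}$ and let $\lambda=\sum_i\mathbb{P}(s_i>t)$. The distribution of $Y_i$ gives $\mathbb{P}(s_i>t-2)\le4\,\mathbb{P}(s_i>t)+2^{1-J}$, and thus
\[
\sum_i\mathbb{P}(s_i>t-2)\le4\lambda+2 .
\]
If $\lceil s^\star\rceil=t$ and $i\ne j$ are contenders, then $s_i,s_j>t-2$, and the number $Z$ of indices $l\notin\{i,j\}$ with $s_l>t$ is zero. Conditionally on $Y_i$ and $Y_j$, the variable $Z$ is a sum of $4$-wise independent indicators, with mean $\lambda'\ge\lambda-2$. For $\lambda\ge4$ we have $\lambda'\ge\lambda/2\ge2$, and Markov's inequality for the fourth central moment yields
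\[
\mathbb{P}(Z=0\mid Y_i,Y_j)\le\frac{\lambda'+3\lambda'^2}{\lambda'^4}\le\frac4{\lambda'^2}\le\frac{16}{\lambda^2}.
\]
Consequently, the event $\lceil s^\star\rceil=t$ contributes at most
\[
\frac{(4\lambda+2)^2}2\cdot\frac{16}{\max\{4,\lambda\}^2}\le162
\]
to the expected number of pairs of contenders. Summing over the $J+1$ values of $t$ completes the proof.
\end{proof}

\end{document}
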